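# On the Worst-Case Size of Shortest Variable Disjunction Branch-and-Bound Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a smallest branch-and-bound tree with variable disjunctions can be for an infeasible binary program with $n$ variables and $m\ge 2$ inequalities. We first show that $O(2^n\sqrt{\ln m/n})$ nodes always suffice, and that the worst case is $o(2^n)$ if and only if $\ln m=o(n)$. We then determine the worst case for $\ln m=o(n^{1/4})$: it equals $(1+o(1))\sqrt{32/\pi}\cdot 2^n/\sqrt n$. Thus, in this range, Jeroslow's single equation is asymptotically the hardest of all binary programs, including the leading constant. A random variable order attains both upper bounds in expectation. The main step shows that a polyhedron with $2^{o(n^{1/4})}$ inequalities that contains no vertex of the cube meets asymptotically no more edges of the cube than one hyperplane can.

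**Keywords:** binary program · branch-and-bound proof · Jeroslow instance · hypercube slicing.

## 1 Introduction

Branching on $n$ binary variables never creates more than the $2^{n+1}-1$ nodes of complete enumeration. Many instances are known to need exponentially many nodes, see, e.g., [2, 4, 5, 8]. Gläser and Pfetsch [7] use two of them to show that the size of a smallest tree is hard to approximate. The first is Jeroslow's equation [8], which demands that the variables sum to $\lfloor n/2\rfloor+\frac12$. The second is a cropped cube, which forces the complete tree but has $2^n$ inequalities [7, Remark 4].

This leads to the question of what lies between these two examples. *How much harder than Jeroslow's equation can a binary program be, if it may have polynomially many constraints, or more?* We show that asymptotically it cannot be harder at all, up to $2^{o(n^{1/4})}$ constraints. We work in the model of [7]: the task is to prove infeasibility, nodes are pruned only by their linear programming (LP) relaxation, and any free variable may be chosen for branching. The coefficients are arbitrary.

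Section 3 contains the lower bounds. In Section 4, we prove that a random variable order yields $O(2^n\sqrt{\ln m/n})$ nodes in expectation on every infeasible instance with $m\ge2$ inequalities (Theorem 5). Consequently, $2^{\Omega(n)}$ inequalities are necessary to force a constant fraction of the complete tree. They are also sufficient (Corollary 7).

In Section 5, we remove the dependence on $m$ and determine the leading constant, provided that $\ln m=o(n^{1/4})$ (Theorem 8). This rests on a geometric statement. In the same range of $m$, a polyhedron that contains no vertex of the cube meets at most a fraction $(1+o(1))\sqrt{2/(\pi n)}$ of its edges (Theorem 9). The upper bounds extend to programs with few continuous variables (Corollary 13).

Worst-case tree sizes have been studied for knapsack and subset sum problems, in particular by Kolpakov and Posypkin [10]. For general programs with polynomially many constraints, we are not aware of an earlier bound of $o(2^n)$.

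The results closest to Theorem 9 are due to O'Neil and Kane. O'Neil [11] proved that a hyperplane avoiding the vertices meets at most $\lceil n/2\rceil\binom{n}{\lfloor n/2\rfloor}$ edges, which is asymptotically the fraction above. Applying this to each inequality loses a factor of $m$. Kane [9] showed that the fraction of edges with exactly one endpoint in an intersection of $m$ halfspaces is $O(\sqrt{\ln m/n})$, and that this is tight. Theorem 9 shows that, for edges met by a polyhedron without binary points, the logarithm disappears. Our proof starts from a version of Kane's argument and from the sampling technique of Clarkson and Shor [3], see also [6].

## 2 Preliminaries

### 2.1 Branch-and-Bound Proofs and Faces of the Cube

An *instance* $I$ is an infeasible system
$$Ax\le b,\qquad x\in\{0,1\}^n,$$
with $m$ inequalities $a_j^\top x\le b_j$. The bounds $0\le x\le 1$ are not counted. A *branch-and-bound proof* is a binary tree in which each inner node fixes a free variable to $0$ in one child and to $1$ in the other, and whose leaves are exactly the nodes with infeasible LP relaxation. As in [7], $\mathcal T(I)$ denotes the least number of nodes of such a proof. We study
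$$\mathcal T(n,m):=\max\{\mathcal T(I): I\text{ has } n\text{ variables and at most } m \text{ inequalities}\}.$$
The *random order tree* draws a uniform permutation of the variables and branches on the $\ell$-th of them at every feasible node of depth $\ell-1$.

Throughout, $n\ge3$, $m\ge2$ and
$$t:=\ln(mn).$$
Constants in $O(\cdot)$ are absolute unless stated otherwise.

Outside Section 3 and explicit examples, we transform the cube to $[-1,1]^n$. Then $P:=\{x\in\mathbb R^n:Ax\le b\}$ contains no vertex of the cube. The words *edge*, *square* and *$k$-face* refer to faces of the cube. Random faces are uniform, and the *density* of a set of edges is its probability. An edge $e$ has a free coordinate $i$, its *direction*, and fixed values $v_l\in\{\pm1\}$ for $l\ne i$. It is *hit* if it meets $P$. We write $q$ for the density of the hit edges.

A $k$-face $G$ has $k2^{k-1}$ edges. Hence every function $g$ on incident pairs satisfies
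$$\mathbb E_G\Big[\sum_{e\subseteq G}g(e,G)\Big]=k2^{k-1}\,\mathbb E_e\,\mathbb E_{G\supseteq e}\,[g(e,G)].\tag{1}$$

### 2.2 Two Probabilistic Estimates

**Lemma 1.** *For each $i\in[n]$, let $\mathcal V_i\subseteq\mathbb R^{[n]\setminus\{i\}}$ consist of at most $(m+1)^2$ vectors. With probability at least $1-n^{-2}$, a random edge satisfies*
$$|w^\top v|\le 4\sqrt t\,\|w\|_2\qquad\text{for all } w\in\mathcal V_i .$$
*In particular, let $\mathcal E$ be a set of edges of density $O(\sqrt{t/n})$, and let $w(e)\in\mathcal V_i$ have entries of size $O(1)$ for each $e\in\mathcal E$. Then*
$$\mathbb E_e\Big[\mathbf 1_{\mathcal E}(e)\,\frac{|w(e)^\top v|}{n-1}\Big]=O(t/n).$$

*Proof.* By Hoeffding's inequality, the failure probability is at most $2(m+1)^2\exp(-8t)\le n^{-2}$. The expectation is therefore $O(\sqrt{t/n}\cdot\sqrt{t/n}+n^{-2})$. □

For $z\in\mathbb R^N$, let $W_r(z)$ be the average of $\prod_{l\in J}(1+z_l)$ over all $r$-element sets $J\subseteq[N]$.

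**Lemma 2.** *Fix $K>0$, and let $N\to\infty$ and $r=(K+o(1))\sqrt N$. If the entries of $z\in[-1,1]^N$ have mean $\mu=o(N^{-1/4})$, then*
$$W_r(z)=\exp\Big(r\mu-\frac{K^2\|z\|_2^2}{2N}+o(1)\Big).$$

*Proof.* Constants may depend on $K$. Put $z'_l:=(z_l-\mu)/(1+\mu)$. Then $W_r(z)=(1+\mu)^rW_r(z')$ and $(1+\mu)^r=\exp(r\mu+o(1))$. The vector $z'$ has bounded entries and mean zero, and $\|z'\|_2^2=\|z\|_2^2+o(N)$.

Let $\lambda:=r/(N-r)$, and let $Y(z')$ be a sum of independent Bernoulli variables with odds $\lambda(1+z'_l)$. Writing out both probabilities gives
$$\frac{\Pr[Y(z')=r]}{\Pr[Y(0)=r]}=\frac{W_r(z')}{\prod_l(1+rz'_l/N)}.$$
By Barbour and Hall [1], a sum of independent Bernoulli variables with success probabilities $\pi_l$ is within total variation distance $\sum_l\pi_l^2/\sum_l\pi_l$ of the Poisson distribution with the same mean. Here this distance is $O(N^{-1/2})$, and both means are $r+O(1)$. So both probabilities are $(1+o(1))/\sqrt{2\pi r}$. Finally, the product equals $\exp(-r^2\|z'\|_2^2/(2N^2)+o(1))$. □

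## 3 Lower Bounds

The exact tree size of Jeroslow's instance is well known. We include the short count.

**Proposition 3.** $\displaystyle \mathcal T(n,m)\ge 2\binom{n+1}{\lfloor n/2\rfloor+1}-1=(1+o(1))\sqrt{\frac{32}{\pi}}\cdot\frac{2^n}{\sqrt n}.$

*Proof.* Let $r=\lfloor n/2\rfloor$ and write $\sum_ix_i=r+\frac12$ as two inequalities. A path in any proof ends exactly when it has fixed $r+1$ ones or $n-r$ zeros. Its sequence of values extends uniquely to a word with $r+1$ ones and $n-r$ zeros, and every such word arises once. Hence there are $\binom{n+1}{r+1}$ leaves. □

With exponentially many inequalities, a constant fraction of the complete tree can be forced. The construction combines two standard devices from proof complexity, parity substitution and an adversary argument, cf. [12, 13].

**Proposition 4.** *Let $s\in\mathbb N$ with $1\le s^2\le n$. If $m\ge(s+s^s)2^{n/s+s}$, then $\mathcal T(n,m)\ge2^{n-s^2}$.*

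*Proof.* Split the variables into $s^2$ nonempty blocks of size at most $n/s^2+1$, arranged in $s$ rows of $s$ blocks. Call a block odd or even according to its sum. Forbid that all blocks of a row are odd. For each choice of one block per row, forbid that all chosen blocks are even.

These $s+s^s$ conditions are contradictory. Each is expressed by at most $2^{n/s+s}$ clauses. For every clause, require that its literals sum to at least $\frac12$. Setting the free variables to $\frac12$ shows that a node is feasible unless its fixings falsify a clause.

Now descend in any proof. If the branching variable is the last free variable of its block, make the block odd, unless this completes the row, in which case make it even. At all other nodes, take either child. Complete rows then contain an even block, and incomplete rows contain no completed even block. So no clause is falsified before all variables are fixed. The $n-s^2$ free decisions lead to $2^{n-s^2}$ distinct leaves. □

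## 4 An Upper Bound for Any Number of Constraints

We first show that the size of the random order tree is governed by the hit edges.

**Theorem 5.** *For every instance, $q\le\sqrt{2\ln(m+1)/n}$, and the expected size of the random order tree is at most*
$$2^{n+2}q+O(2^nt/n).$$
*In particular, $\mathcal T(n,m)=O(2^n\sqrt{\ln m/n})$.*

The reason is that a convex function with few pieces is almost always minimized on a vertex or an edge of a small random face.

**Lemma 6.** *Let $F$ be a maximum of at most $m+1$ affine functions.*

1. *The edges on which the minimum of $F$ is not attained at an endpoint have density at most $\sqrt{2\ln(m+1)/n}$.*
2. *Let $\mathcal B$ be a set of edges of density $\beta$, and let $k\in[n]$. With probability at least $1-k\beta-O(k^2t/n)$, the minimum of $F$ over a random $k$-face is attained at a vertex or on an edge outside $\mathcal B$.*

*Proof.* In both parts, an exceptional face remains exceptional under small perturbations of the affine functions. We may therefore assume that one function is active at each vertex and at most two at each point of an edge. We may also assume that the matrix of gradients has nonzero entries and nonzero $2\times2$ minors. Call the edges in Part 1 *critical*, and let $X$ be their density.

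For a vertex $v$, let $d$ be the active gradient. Call a coordinate $l$ *rising* if $d_lv_l<0$. There are $n(1-\rho(v))/2$ rising coordinates, where
$$\rho(v):=\frac1n\sum_l\operatorname{sgn}(d_l)v_l .$$
The direction of a critical edge is rising at neither endpoint. The direction of any other edge is rising at exactly one. Hence $X=\mathbb E_v[\rho(v)]$. The expected maximum of $\sigma^\top v$ over $m+1$ fixed sign vectors $\sigma$ is at most $\sqrt{2n\ln(m+1)}$. This proves Part 1.

For a critical edge $e$ with direction $i$, let $d$ be the convex combination of the two gradients active at its minimizer that has $d_i=0$. Its other entries are nonzero. Define rising coordinates and $\rho(e)$ as before, using the $n-1$ coordinates $l\neq i$. For fixed $i$, there are at most $(m+1)^2$ possible vectors $d$. So Lemma 1 gives
$$\mathbb E_e[\mathbf 1_{\text{critical}}\,|\rho(e)|]=O(t/n).\tag{2}$$

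Say that a vertex or critical edge $E$ *certifies* a face $G\supseteq E$ if all coordinates that are free in $G$ and fixed in $E$ are rising. Since $d$ is a subgradient, the minimizer on $E$ is then the unique minimizer on $G$. Thus every face has at most one certificate.

For integers $0\le r\le N$ and $s=N(1-\rho)/2\ge0$, Bernoulli's inequality yields
$$2^r\binom sr\Big/\binom Nr\ \ge\ \max\{0,\,1-\rho-2r/N\}^r\ \ge\ 1-r\rho-2r^2/N.\tag{3}$$
A $k$-face has $2^k$ vertices. By (3) with $N=n$ and $r=k$, a random $k$-face is certified by a vertex with probability at least
$$1-kX-2k^2/n.$$
By (1), (2), and (3) with $N=n-1$ and $r=k-1$, it is certified by a critical edge outside $\mathcal B$ with probability at least
$$k(X-\beta)-O(k^2t/n)-2k^3X/(n-1).$$
We may assume $k^2t\le n$, since Part 2 is trivial otherwise. Then $kX\le\sqrt2$, and adding the two probabilities proves Part 2. □

*Proof (of Theorem 5).* Apply Lemma 6 to $F(x)=\max_j(a_j^\top x-b_j)$. This function is positive at all vertices, so Part 1 bounds $q$. Part 2, with $\mathcal B$ the set of hit edges, shows that a random $k$-face meets $P$ with probability
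$$q_k\le kq+O(k^2t/n).$$
The inner nodes of depth $n-k$ are the faces that meet $P$ and whose free variables are the last $k$ in the order. The expected size is therefore
$$1+2\sum_{k=1}^n2^{n-k}q_k\le2^{n+2}q+O(2^nt/n).$$
This is $O(2^n\sqrt{\ln m/n})$ if $\ln m\le n$. For larger $m$, that bound is trivial. □

Together with Proposition 4 for constant $s$, we obtain:

**Corollary 7.** *For $m=m(n)\ge2$, we have $\mathcal T(n,m)=o(2^n)$ if and only if $\ln m=o(n)$.*

## 5 Extremality of Jeroslow's Instance

We now determine the worst case, including its leading constant.

**Theorem 8.** *Let $m=m(n)\ge2$ satisfy $\ln m=o(n^{1/4})$. Then*
$$\mathcal T(n,m)=(1+o(1))\sqrt{\frac{32}{\pi}}\cdot\frac{2^n}{\sqrt n}.$$
*The upper bound holds for the expected size of the random order tree on every instance.*

Since $t/n=o(n^{-1/2})$ in this range, Theorem 8 follows from Proposition 3, Theorem 5 and the next result.

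**Theorem 9.** *Let $P\subseteq\mathbb R^n$ be given by $m$ inequalities, where $\ln m=o(n^{1/4})$. If $P$ contains no vertex of the cube, then the edges meeting $P$ have density $q\le(1+o(1))\sqrt{2/(\pi n)}$.*

Each hit edge is cut by two inequalities, one from either side. By examining the sections of $P$ with squares, we show that these two inequalities are typically almost parallel (Lemmas 10 and 11) and have moderate slopes (Lemma 12). We then maximize a random objective over the section of $P$ with a random face of dimension about $K\sqrt n$. Near-parallelism gives a lower bound on the chance that a given hit edge contains the optimum. As only one edge can do so, there cannot be many hit edges.

We begin by putting $P$ in general position. Increase $b$ slightly, so that $P$ still contains no vertex and each previously hit edge has a point satisfying all inequalities strictly. Then perturb $(A,b)$ slightly. This does not decrease $q$. We may thus assume that all entries and $2\times2$ minors of $A$ are nonzero, and that at most $r$ inequalities are tight at any point of an $r$-face for $r\le2$. In particular, each nonempty section of $P$ with an edge or square has full dimension in that face.

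On a hit edge $e$ with direction $i$, the set $P\cap e$ is an interval $y^-\le x_i\le y^+$ with $-1<y^-<y^+<1$. Let $j^\pm$ be the inequality that is tight at $y^\pm$. For $l\ne i$, put
$$p_l^\pm:=v_l\,\frac{a_{j^\pm l}}{a_{j^\pm i}},\qquad \xi_l:=1-v_lx_l .$$
On the cube, $\xi_l\ge0$ is the displacement from $e$ in coordinate $l$. The inequalities $j^-$ and $j^+$ read
$$y^-+\sum_{l\ne i}p_l^-\xi_l\ \le\ x_i\ \le\ y^++\sum_{l\ne i}p_l^+\xi_l.\tag{4}$$

A pair $(e,l)$ spans a square. Define
$$\varphi^\pm(e,l):=\arctan p_l^\pm,\qquad\theta(e,l):=\varphi^+-\varphi^- .$$
In this square, the boundary of $P$ leaves $y^\pm$ at the angle $\varphi^\pm\ne0$, measured from the inner normal of $e$ towards increasing $x_i$.

For a function $g$ of such pairs, let $\langle g\rangle:=\mathbb E_{e,l}[\mathbf 1_{e\text{ hit}}\,g(e,l)]$. For a square $S$, let $\sum_Sg$ be the sum of $g$ over the hit edges of $S$, each paired with the other direction of $S$. By (1),
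$$\mathbb E_S\Big[\sum\nolimits_Sg\Big]=4\langle g\rangle.\tag{5}$$

We repeatedly use the following cancellation. Let $u$ be a fixed function with $|u|\le10$ and $u(-\varphi^+,-\varphi^-)=-u(\varphi^+,\varphi^-)$, and let $|\beta(e)|\le1$. Then
$$\big|\langle\beta(e)\,u(\varphi^+,\varphi^-)\rangle\big|=O(t/n).\tag{6}$$
Indeed, $u(\varphi^+,\varphi^-)=v_lw_l$ for a vector $w$ that depends only on $(i,j^+,j^-)$. So (6) follows from Lemma 1 and the bound on $q$ in Theorem 5.

For a square $S$, let $R:=P\cap S$, and let $h(S)$ be the number of hit edges of $S$. Let $\kappa(S)$ be the sum of the exterior angles of $R$ at its corners in the interior of $S$, with $\kappa(S)=0$ if $R$ is empty. We say that $S$ *turns* if one of its two free coordinates attains its maximum or minimum over $R$ in the interior of $S$. A square meeting $P$ is *regular* if $h(S)=2$ and it does not turn. Otherwise it is *irregular*.

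**Lemma 10.** *For a random square $S$, both $\mathbb E[\kappa(S)]$ and $\Pr[S\text{ is irregular}]$ are $O(t/n)$.*

*Proof.* We use suitable objective functions to detect corners of $R$.

*Claim.* For each $c\in\mathbb R^n$, the probability that $R\neq\emptyset$ and all maximizers of $c^\top x$ over $R$ lie in the interior of $S$ is $O(t/n)$.

*Proof of claim.* Let
$$F(x)=-c^\top x+\Lambda\max\{0,\,a_1^\top x-b_1,\dots,a_m^\top x-b_m\}.$$
By LP duality, for large $\Lambda$ the minimizers of $F$ on each square meeting $P$ are exactly the maximizers of $c^\top x$ over $R$. Apply Part 2 of Lemma 6 with $k=2$ and $\mathcal B=\emptyset$. ■

For a standard Gaussian vector $c$, a corner with exterior angle $\alpha$ is the unique maximizer with probability $\alpha/(2\pi)$. The claim thus gives $\mathbb E[\kappa]=O(t/n)$.

No side of $R$ passing through the interior of $S$ is parallel to an axis. So if $S$ turns, some interior corner is the unique maximizer for all directions close to one of the four axis directions. For large $B$, one of the four vectors $\pm(B^l)_{l\in[n]}$ and $\pm(B^{-l})_{l\in[n]}$ restricts to such a direction. Hence $\Pr[S\text{ turns}]=O(t/n)$.

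If $R\ne\emptyset$ and $h(S)\le1$, then $S$ turns. This is clear for $h(S)=0$. For $h(S)=1$, maximize the distance from the hit edge.

It remains to treat $h(S)\ge3$. The exterior angles of $R$ at $y^+$ and $y^-$ are $\frac\pi2-\varphi^+$ and $\frac\pi2+\varphi^-$. Since $R$ contains no vertex of $S$, summing all its exterior angles gives
$$\pi\,(h(S)-2)=\sum\nolimits_S\theta-\kappa(S)\qquad\text{if }R\neq\emptyset .$$
By (5) and (6), $\mathbb E[\mathbf 1_{R\ne\emptyset}\,(h-2)]\le O(t/n)$. Therefore
$$\Pr[h\ge3]\le\mathbb E[\mathbf 1_{R\ne\emptyset}\,(h-2)]+2\Pr[S\text{ turns}]=O(t/n).\qquad\square$$

In a regular square, the boundary of $R$ consists of two intervals, on edges $e$ and $e'$, and two polygonal arcs joining them. Replacing each arc by its *chord* gives a convex quadrilateral. A tilde marks quantities computed from the chords, such as $\tilde\varphi^\pm$ and $\tilde\theta$. Since $S$ does not turn, the directions along each arc lie in one open quadrant. The chord is a positive combination of these directions, so
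$$\operatorname{sgn}\tilde\varphi^\pm=\operatorname{sgn}\varphi^\pm\qquad\text{and}\qquad|\tilde\varphi^\pm-\varphi^\pm|\le\kappa(S).\tag{7}$$

**Lemma 11.** $\langle\theta^2\rangle=O(t/n)$.

*Proof.* Define
$$D:=\frac{y^+-y^-}{2}\,(\cos\varphi^++\cos\varphi^-),\qquad \omega:=-D\sin\theta .$$
By (6), $|\langle\omega\rangle|=O(t/n)$.

Consider a regular square, and let $L^+$ and $L^-$ be the lengths of its chords. The angle sum of the quadrilateral gives $\tilde\theta(e')=-\tilde\theta(e)$. Moreover, $|\tilde\theta|\le\pi/2$: if $e$ and $e'$ are adjacent, then $\tilde\varphi^+$ and $\tilde\varphi^-$ have the same sign, and otherwise $|\tilde\varphi^\pm|\le\pi/4$.

The sum of the distances to the two lines containing the chords is an affine function on the quadrilateral. At the midpoints of the two intervals, its values are $\tilde D(e)$ and $\tilde D(e')$. Along either chord, traversed from $e$ to $e'$, it changes at rate $\sin\tilde\theta(e)$. Hence $\tilde D(e')-\tilde D(e)=\frac12(L^++L^-)\sin\tilde\theta(e)$, and
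$$\sum\nolimits_S\tilde\omega=\tfrac12(L^++L^-)\sin^2\tilde\theta.\tag{8}$$

To handle short chords, let $\sigma(e):=1$ if $y^+\ge0$ and $\sigma(e):=-1$ otherwise. Let $\chi(e,l)$ be the indicator of $\sigma(e)\varphi^+<0$. If $\chi=1$, then by (7) the chord starting at $y^+$ ends on the edge $x_i=-\sigma(e)$ or on the edge opposite to $e$. In both cases its length is at least $1$. So (8) and $|\sin\tilde\theta|\ge2|\tilde\theta|/\pi$ give $\sum_S\chi\tilde\theta^2\le\pi^2\sum_S\tilde\omega$. With (7), we obtain
$$\sum\nolimits_S\chi\theta^2\le\pi^2\sum\nolimits_S\omega+O(\kappa(S)).$$
On irregular squares, both sums are $O(1)$. Taking expectations and using Lemma 10 yields $\langle\chi\theta^2\rangle=O(t/n)$.

Finally, $\theta^2=2\chi\theta^2+\sigma(e)\operatorname{sgn}(\varphi^+)\,\theta^2$, and (6) applies to the last term. □

**Lemma 12.** *For every $M\ge1$,*
$$\big\langle\mathbf 1[\max\{|p_l^+|,|p_l^-|\}>M]\big\rangle\le\frac{24q}{M}+O(Mt/n).$$

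*Proof.* Let $H(\alpha):=\max\{0,1-M\alpha/2\}$ for $\alpha\in[0,\frac\pi2]$, and define
$$\omega:=\sum_\pm y^\pm\operatorname{sgn}(\varphi^\pm)H(|\varphi^\pm|),\qquad g:=\sum_\pm H\big(\tfrac\pi2-|\varphi^\pm|\big).$$
By (6), $|\langle\omega\rangle|=O(t/n)$. If $|p_l^\pm|>M$, then $\frac\pi2-|\varphi^\pm|<1/M$. So the indicator in the statement is at most $2g$.

Consider a chord of length $L$ in a regular square, and let $\alpha$ be the value of $|\tilde\varphi|$ at one of its ends. We compare the contributions of its two ends to $\sum_S\tilde\omega$ and $\sum_S\tilde g$.

1. Suppose the chord joins adjacent edges. Its ends have distances $L\sin\alpha$ and $L\cos\alpha$ from their common vertex. The contribution to $\sum_S\tilde\omega$ is
$$(1-L\sin\alpha)H(\alpha)+(1-L\cos\alpha)H(\tfrac\pi2-\alpha).$$
The contribution to $\sum_S\tilde g$ is $H(\alpha)+H(\frac\pi2-\alpha)$.
2. Suppose the chord joins opposite edges. Then $L\cos\alpha=2$. The contributions are $-L\sin\alpha\,H(\alpha)$ and $2H(\frac\pi2-\alpha)$, respectively.

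In both cases, the second contribution exceeds the first by
$$L\big(\sin\alpha\,H(\alpha)+\cos\alpha\,H(\tfrac\pi2-\alpha)\big)\le 12/M,$$
because $L\le3$ and $\sin\alpha\,H(\alpha)\le2/M$ for all $\alpha$. Summing over both chords and using (7) gives
$$\sum\nolimits_Sg\le\sum\nolimits_S\omega+24/M+O(M\kappa(S)).$$
Since $\mathbb E[h]=4q$, a square is regular with probability at most $2q$. On irregular squares, both sums are $O(1)$. Hence (5) and Lemma 10 give $4\langle g\rangle\le48q/M+O(Mt/n)$. □

We can now count the hit edges.

*Proof (of Theorem 9).* Consider a sequence of polyhedra with $n\to\infty$, so that $t=o(n^{1/4})$. Since $\frac12<\sqrt{2/\pi}$, we may assume $q\ge1/(2\sqrt n)$. Fix $K>0$ and $M\ge2$. In this proof, asymptotic notation may depend on $K$ and $M$. Put
$$k:=\lceil K\sqrt n\rceil,\qquad r:=k-1,\qquad N:=n-1 .$$

For a hit edge $e$, let $\Theta(e)$ be the average of $\theta(e,l)^2$ over $l\neq i$. Let $\zeta(e)$ be the fraction of $l\neq i$ with $\max\{|p_l^+|,|p_l^-|\}>M$. For a uniformly random *hit* edge, Lemmas 11 and 12 give
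$$\mathbb E[t\,\Theta(e)]=O(t^2/\sqrt n)=o(1),\qquad\mathbb E[\zeta(e)]\le24/M+o(1).\tag{9}$$

Draw an objective $c$ with entries $c_l=\pm\exp(MU_l)$. All signs and all $U_l\in[0,1]$ are uniform and independent. Say that a hit edge $e$ *wins* a $k$-face $G\supseteq e$ if one of the following holds:

- $c_i>0$, and $c_lv_l>c_ip_l^+$ for all other free coordinates $l$ of $G$;
- $c_i<0$, and $c_lv_l>c_ip_l^-$ for all other free coordinates $l$ of $G$.

*Claim 1.* Each face is won by at most one edge.

*Proof of claim.* Let $x^\pm$ be the point of $e$ with $x_i=y^\pm$, where the sign is that of $c_i$. By (4), each $x\in P\cap G$ satisfies
$$c^\top(x-x^\pm)\le\sum_{l\ne i}(c_ip_l^\pm-c_lv_l)\,\xi_l .$$
If $e$ wins, the right-hand side is negative unless $x\in e$. Thus all maximizers of $c^\top x$ over $P\cap G$ lie in the interior of $e$. ■

Condition on $U:=U_i$, and define
$$\psi_U(\varphi):=\operatorname{sgn}(\varphi)\cdot\min\Big\{1,\ \max\Big\{0,\ U+\frac{\ln|\tan\varphi|}{M}\Big\}\Big\},\qquad\psi_U(0):=0 .$$
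This function is odd. It vanishes for $|\tan\varphi|\le\exp(-M)$ and equals $\pm1$ for $|\tan\varphi|\ge\exp(M)$. Hence it is Lipschitz with a constant depending only on $M$. Put
$$z_l^+:=-\psi_U(\varphi^+(e,l)),\qquad z_l^-:=\psi_U(\varphi^-(e,l)).$$
Given the sign $\pm$ of $c_i$, the winning condition for coordinate $l$ holds with probability $(1+z_l^\pm)/2$, independently for different $l$. Therefore Claim 1 and (1) yield
$$1\ \ge\ kq\cdot\mathbb E_{e,U}\Big[\frac{W_r(z^+)+W_r(z^-)}{2}\Big],\tag{10}$$
where $e$ is a uniformly random hit edge.

*Claim 2.* Let $\delta:=(\ln M)/M$. With probability $1-o(1)$ over $(e,U)$,
$$\frac{W_r(z^+)+W_r(z^-)}{2}\ \ge\ \exp\Big(-\frac{K^2(U+\delta)^2}{2}\Big)-\frac{K^2\zeta(e)}{2}-o(1).$$

*Proof of claim.* Let $\mu^\pm$ be the mean of the entries of $z^\pm$. For fixed $U$ and $i$, each of $z^+$, $z^-$ and $z^++z^-$ has the form $(v_lw_l)_l$, where $w$ belongs to a family of at most $2m+m^2$ vectors. We apply Lemma 1 to this family. Except with probability $n^{-2}/q=o(1)$, we get
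$$|\mu^\pm|\le4\sqrt{t/N}=o(N^{-1/4})$$
and
$$r\,|\mu^++\mu^-|\le\frac{4r\sqrt t}{N}\,\|z^++z^-\|_2=O\big(\sqrt{t\,\Theta(e)}\big).$$
The last step uses that $\psi_U$ is Lipschitz. By (9) and Markov's inequality, $r|\mu^++\mu^-|=o(1)$ with probability $1-o(1)$.

If $|p_l^\pm|\le M$, then $|z_l^\pm|\le U+\delta$. Hence $\|z^\pm\|_2^2/N\le(U+\delta)^2+\zeta(e)$. The inequality of arithmetic and geometric means and Lemma 2 now give
$$\frac{W_r(z^+)+W_r(z^-)}{2}\ge\exp\Big(\frac{r(\mu^++\mu^-)}{2}-\frac{K^2}{2}\big((U+\delta)^2+\zeta(e)\big)-o(1)\Big).$$
The claim follows, since $\exp(-a-a')\ge\exp(-a)-a'$ for $a,a'\ge0$. ■

Since $W_r(z^\pm)\ge0$ always holds, (9), (10) and Claim 2 imply
$$1\ \ge\ kq\,\Big(\int_0^1\exp\Big(-\frac{K^2(u+\delta)^2}{2}\Big)\,du-\frac{12K^2}{M}-o(1)\Big).$$
Letting first $n\to\infty$ and then $M\to\infty$, we obtain
$$\limsup_{n\to\infty}\sqrt n\,q\ \le\ \Big(\int_0^K\exp(-x^2/2)\,dx\Big)^{-1}.$$
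As $K\to\infty$, the right-hand side tends to $\sqrt{2/\pi}$. □

The upper bounds also apply to systems $Ax+By\le b$ with continuous variables $y\in\mathbb R^d$, where any bounds on $y$ are counted among the $m$ inequalities. Feasibility of a node depends only on the projection to $x$. This projection is described by one inequality for each extreme ray of $\{u\ge0:u^\top B=0\}$. Such a ray is determined by its support, which has at most $d+1$ elements. So $(m+1)^{d+1}$ inequalities suffice, and we obtain:

**Corollary 13.** *Consider an infeasible program with $n$ binary variables, $d$ continuous variables and $m\ge2$ inequalities. Its random order tree has expected size $O(2^n\sqrt{(d+1)\ln m/n})$. If $(d+1)\ln m=o(n^{1/4})$, the expected size is at most $(1+o(1))\sqrt{32/\pi}\cdot2^n/\sqrt n$.*

Some restriction on $d$ is needed. For $x\in\{0,1\}^n$ and $y\in\mathbb R^n$, the system $y_i\le x_i$, $y_i\le1-x_i$, $\sum_iy_i\ge\frac12$ describes the cropped cube and forces the complete tree, cf. [4].

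## 6 Outlook

We do not know for which $m$ Jeroslow's instance ceases to be asymptotically extremal. Theorem 9 fails for $m=2^{\lceil\sqrt n\rceil}$, because a cropped cube on $\lceil\sqrt n\rceil$ of the variables hits all edges in these directions. That instance has a small tree, however. For Theorem 8, Proposition 4 with $s=\lfloor\frac12\sqrt{\log_2n}\rfloor$ gives a counterexample with $m=2^{O(n/\sqrt{\log n})}$.

Moreover, the random order tree may branch on variables that are integral in the current LP solution. It remains open whether the same bounds hold if only fractional variables may be chosen.
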